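\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}

\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}
\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{argmin}

\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\set}[1]{\{#1\}}

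\title{Full Convergence of the Semidefinite Proximal Point Algorithm\\
       without Implementability Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a positive semidefinite proximal term, a proximal point step may have no
solution, and iterates that do exist may diverge. Li, Rockafellar and Sun
obtained convergence of the whole sequence when the proximal operators have a
common kernel, a projected mapping is maximal monotone, one completion fiber
is bounded, and the limiting fiber is a singleton. We show that all four
hypotheses can be dropped once an arbitrarily small relative residual is
admitted in the kernel directions. For every maximal monotone mapping with a
zero in finite dimensions, such steps exist, and selecting them by their
distance to an auxiliary anchor makes the whole sequence converge to a zero.
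The tolerance requirement is sharp: relative tolerances $\sigma_k$ support
this conclusion for all problems if and only if $\inf_k\sigma_k>0$.

For operators with a common kernel, a safeguarded selection gives R-linear
convergence of the whole sequence under metric subregularity, even when exact
steps do not exist. For piecewise polyhedral mappings, the semidefinite
resolvent is shown to be Lipschitz continuous as a set-valued mapping, and
exact steps with nearest completions already converge R-linearly. The results
are applied to augmented Lagrangian steps and bracketed progressive decoupling.
\end{abstract}

\section{Introduction}

Consider a maximal monotone mapping $T$ that has at least one zero in a
finite-dimensional Hilbert space $\HH$. The semidefinite proximal point
algorithm (PPA) passes from $z^k$ to an exact or approximate solution of
\begin{equation}\label{eq:ppa}
  0\in c_kT(z^{k+1})+B_k(z^{k+1}-z^k),
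\end{equation}
with $c_k>0$ and $B_k$ self-adjoint and positive semidefinite. Augmented
Lagrangian methods and many splitting schemes have this form. In the positive
definite theory \cite{Rockafellar1976}, the existence of a zero is all that is
asked of $T$: every step can be taken, and the iterates converge to a zero.
This paper determines how much error must be admitted in \eqref{eq:ppa} for
the same to be true with singular $B_k$.

Our point of departure is the work of Li, Rockafellar and Sun \cite{LRS}. They
suppose that the $B_k$ have a common range $H_*$ and kernel $H_{**}$, and they
split a step into an active update, governed by a projected mapping $T_*$, and
a completion, taken from a fiber of a mapping $T_{**}$. They prove that
\eqref{eq:ppa} is \emph{implementable}, that is, solvable from every point,
exactly when $T_*$ is maximal monotone. Under that hypothesis, their
convergence theorem \cite[Theorem~4.3]{LRS} yields a limit for the active
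components. It yields bounded iterates if in addition one fiber is bounded,
and convergent iterates if moreover the limiting fiber is a singleton. The
residuals must be summable and must lie in $H_*$, so the kernel part of
\eqref{eq:ppa} is always solved exactly.

We relax that last requirement. Our first main result, Theorem~\ref{thm:step},
says that for every $\sigma>0$ the inclusion \eqref{eq:ppa} can be solved with
a residual of norm at most $\sigma\norm{z^{k+1}-z^k}_{B_k}$. The solution can
moreover be kept nearly as close to a prescribed point, the \emph{anchor}, as
any zero that is close to $z^k$ in the $B_k$-seminorm. Our second main result,
Theorem~\ref{thm:main}, turns this estimate into convergence of the whole
sequence to a zero. It needs no projected maximality, no bounded or singleton
fiber, and no common kernel. The same theorem contains
\cite[Theorem~4.3]{LRS} and extends it to residuals with kernel components.

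The result is sharp in two respects. Exact steps can converge to a wrong
active limit, and they can oscillate even when $T_*$ is maximal and all fibers
are bounded. Furthermore, if the relative tolerance tends to zero, then for
some convex function of two variables no choice of steps approaches the
solution set, even with a summable absolute tolerance added
(Theorem~\ref{thm:sharp}).

Earlier convergence results for the full iterates place regularity assumptions
on the degenerate resolvent. Bredies et al.\ \cite{BCLN} assume that
$(B+T)^{-1}$ is single-valued and Lipschitz continuous, and this assumption is
retained in the variable-metric analysis of \cite{LMN} and the relative-error
analysis of \cite{ALN}. Solvability of the step is studied by Ha \cite{Ha}
under an interiority condition and by Xue and Zhang \cite{XueZhang} under
restricted maximality. After \cite{LRS}, Alcantara \cite{Alcantara} treated
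semimonotone mappings and obtained full convergence from bounded recovery of
the completions together with uniqueness of the limiting one. All of these
works evaluate $T$ only where it takes a value in the range of the
preconditioner.

Several of our tools are borrowed. Relative errors with a constant tolerance
go back to Solodov and Svaiter \cite{SolodovSvaiter}. The anchor, its update
and the associated Fej\'er inequality are adapted from the augmented
Lagrangian criterion of Eckstein and Silva \cite{EcksteinSilva}. For that
criterion, Alves and Svaiter \cite{AlvesSvaiter} proved convergence of the
multipliers, while on the primal side \cite{EcksteinSilva,EcksteinYu} obtain
optimality of any cluster points that may exist. Our steps are constructed by
Tikhonov regularization, with a parameter chosen in the manner of Morozov's
discrepancy principle \cite{Morozov}. What we add is the existence estimate,
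the use of the anchor to select the step, and the resulting convergence of the
unregularized components.

Two rate results complement the convergence theorem. Under metric
subregularity of $T$, the whole sequence can be made to converge R-linearly,
with a rate of the form obtained in \cite[Corollary~4.5]{LRS} for the active
components under subregularity of $T_*$. For piecewise polyhedral $T$, no
kernel residual is needed. We strengthen the solvability theorem of
\cite{LRSpoly} to Lipschitz continuity of the solution sets, and deduce
R-linear convergence even for unbounded fibers.

Section~\ref{sec:step} treats a single step, including the polyhedral case.
Convergence and rates are proved in Section~\ref{sec:convergence}, and
sharpness in Section~\ref{sec:sharp}. Section~\ref{sec:applications} contains
the applications, and Section~\ref{sec:conclusion} some closing remarks.

\medskip

\noindent\textbf{Notation.}
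Throughout, $T$ is maximal monotone on $\HH$ and $Z:=\zer T\ne\emptyset$. We
use the following facts from \cite[Chapter~12]{RW}: $\gph T$ is closed, $Z$ is
closed and convex, and $(G+T)^{-1}$ is single-valued and everywhere defined for
$G\succ0$. For $G\succeq0$ we put $\norm{u}_G:=\inner{Gu}{u}^{1/2}$, with
associated distance $\dist_G$. The indicator and the normal cone of a convex
set $U$ are $\iota_U$ and $N_U$.

Given an orthogonal splitting $\HH=H_*\oplus H_{**}$ with projections $P_*$ and
$P_{**}$, we write $z=(z_*,z_{**})$ and, following \cite{LRS},
\[
  T_{**}(z_*,w_*):=\set{z_{**}\mid (w_*,0)\in T(z_*,z_{**})},
  \qquad
  T_*(z_*):=\set{w_*\mid T_{**}(z_*,w_*)\ne\emptyset}.
\]
The mapping $T_*$ is monotone, and $\zer T_*=P_*Z$. For $G\succ0$, we call $T$
\emph{metrically subregular} at $\bar z\in Z$ in the $G$-metric if there is
$\kappa'<\infty$ with $\dist_G(z,Z)\le\kappa'\norm{w}_{G^{-1}}$ for all
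$(z,w)\in\gph T$ near $(\bar z,0)$. The infimum of such $\kappa'$ is the
\emph{modulus}. The letter $C$ denotes constants that may change from line to
line.

\section{Implementability within a relative tolerance}\label{sec:step}

\subsection{Existence of steps near an anchor}

Fix $c>0$, a self-adjoint $B\succeq0$, and an orthogonal projection $P$ with
$B+P\succ0$. Residuals will be taken in $\rge P$. One may always use $P=I$. If
$P$ is the projection onto $\ker B$, the active part of the inclusion remains
exact.

\begin{definition}\label{def:step}
For $\sigma\ge0$, a pair $(z,e)$ is a $\sigma$-step from $x\in\HH$ if
\[
  e\in cT(z)+B(z-x),\qquad \norm e\le\sigma\norm{z-x}_B .
\]
\end{definition}

Implementability means that a $0$-step exists from every point. Note that
motion along $\ker B$ does not enlarge the tolerance. We begin with an
inequality that holds for residuals of any size.

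\begin{lemma}\label{lem:basic}
Let $e\in\rge P$ and $e\in cT(z)+B(z-x)$. For all $a\in\HH$ and $\bar z\in Z$,
\begin{equation}\label{eq:basic}
  \norm{z-x}_B^2+\inner{e}{a-z}
  \le\norm{z-x}_B\norm{x-\bar z}_B+\norm e\,\norm{a-\bar z}_P .
\end{equation}
\end{lemma}

\begin{proof}
By monotonicity,
\[
  0\le\inner{e-B(z-x)}{z-\bar z}
  =\inner e{z-a}+\inner e{a-\bar z}-\norm{z-x}_B^2-\inner{B(z-x)}{x-\bar z}.
\]
Now use $e=Pe$ and the Cauchy--Schwarz inequality.
\end{proof}

\begin{theorem}\label{thm:step}
Let $\sigma\in(0,1]$ and $x,a\in\HH$. There is a $\sigma$-step $(z,e)$ from $x$
such that $e=\delta P(a-z)$ for some $\delta\in[0,1]$ and, for every
$\bar z\in Z$,
\begin{align}
  \norm{z-a}_P&\le\norm{a-\bar z}_P+\sigma^{-1}\norm{x-\bar z}_B,
  \label{eq:anchor-bound}\\
  \norm{z-x}_B&\le\norm{x-\bar z}_B+\sigma\norm{a-\bar z}_P.
  \label{eq:active-bound}
\end{align}
\end{theorem}

\begin{proof}
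For $\delta\in(0,1]$ we have $B+\delta P\succeq\delta(B+P)\succ0$, so we may
define
\begin{equation}\label{eq:path}
  z_\delta:=(B+\delta P+cT)^{-1}(Bx+\delta Pa),\qquad
  e_\delta:=\delta P(a-z_\delta)\in cT(z_\delta)+B(z_\delta-x).
\end{equation}
Monotonicity of $T$ gives
\[
  \norm{z_\delta-z_{\delta'}}_{B+\delta P}^2
  \le|\delta-\delta'|\,\norm{z_{\delta'}-a}_P\norm{z_\delta-z_{\delta'}}_P,
\]
so $\delta\mapsto z_\delta$ is continuous on $(0,1]$. Put
$s_\delta:=\norm{z_\delta-x}_B$ and $\rho_\delta:=\norm{z_\delta-a}_P$. Then
$\norm{e_\delta}=\delta\rho_\delta$, and \eqref{eq:basic} reads
\begin{equation}\label{eq:path-basic}
  s_\delta^2+\norm{e_\delta}\rho_\delta
  \le s_\delta\norm{x-\bar z}_B+\norm{e_\delta}\norm{a-\bar z}_P
  \qquad\forall\,\bar z\in Z.
\end{equation}
Let $\Delta:=\set{\delta\in(0,1]\mid\norm{e_\delta}>\sigma s_\delta}$, a
relatively open subset of $(0,1]$. For $\delta\in\Delta$, division of
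\eqref{eq:path-basic} by $\norm{e_\delta}$ shows that $z_\delta$ satisfies
\eqref{eq:anchor-bound}. There are three cases.

If $1\notin\Delta$, take $(z_1,e_1)$. Here $\norm{e_1}=\rho_1$, so
\eqref{eq:path-basic} and the Cauchy--Schwarz inequality in $\RR^2$ give
$s_1^2+\rho_1^2\le\norm{x-\bar z}_B^2+\norm{a-\bar z}_P^2$. Since $\sigma\le1$,
this implies \eqref{eq:anchor-bound}.

If $1\in\Delta$ but $\Delta\ne(0,1]$, let $\delta_0<1$ be the largest element of
$(0,1]\setminus\Delta$. Then $(z_{\delta_0},e_{\delta_0})$ is a $\sigma$-step,
and \eqref{eq:anchor-bound} follows by letting $\delta\downarrow\delta_0$.

If $\Delta=(0,1]$, then $\rho_\delta$ is bounded by \eqref{eq:anchor-bound}.
Hence $e_\delta\to0$ and $s_\delta\le\norm{e_\delta}/\sigma\to0$ as
$\delta\downarrow0$. Because $B+P\succ0$, the points $z_\delta$ have a cluster
point $z$ as $\delta\downarrow0$. It satisfies \eqref{eq:anchor-bound}, and
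$0\in cT(z)+B(z-x)$ since $\gph T$ is closed. Take $e=0$ and $\delta=0$.

In each case $\inner e{a-z}\ge0$ and $\norm e\le\sigma\norm{z-x}_B$, so
\eqref{eq:active-bound} follows from \eqref{eq:basic}.
\end{proof}

\begin{remark}\label{rem:bisection}
If an absolute tolerance $\eps>0$ is also allowed, a finite search suffices.
Accept $\delta=1$ if $\norm{e_1}\le\sigma s_1+\eps$. Otherwise bisect $[0,1]$
until the midpoint satisfies
\[
  \tfrac12\sigma s_\delta\le\norm{e_\delta}\le\sigma s_\delta+\eps,
\]
moving the upper endpoint when the right inequality fails and the lower
endpoint when the left one fails. The search terminates, and its output
satisfies \eqref{eq:anchor-bound} with $2\sigma^{-1}$ in place of $\sigma^{-1}$.
\end{remark}

\begin{proof}[{\bf Detail}]
Suppose that the search does not terminate. The upper endpoints belong to
$\Delta$, so $\rho_\delta$ is bounded along them. They also satisfy
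$\delta\rho_\delta>\eps$, and therefore have a positive limit $\delta$. The lower
endpoints have the same limit, and continuity gives the contradiction
$\sigma s_\delta+\eps\le\norm{e_\delta}\le\sigma s_\delta/2$. The bound for
$\delta=1$ was proved above without using $1\notin\Delta$. For $\delta<1$ it
follows from \eqref{eq:path-basic} if $e_\delta\ne0$, and from $\rho_\delta=0$ if
$e_\delta=0$.
\end{proof}

The parameter $\delta$ cannot be fixed in advance. For $T(x,y)=(0,y)$ and
$B=\diag(1,0)$, a positive definite step with metric $B+\delta P$ from a point
with $y\ne0$ has a nonzero residual and no active motion. It is thus not a
$\sigma$-step for any $\sigma$.

\subsection{Exact steps for piecewise polyhedral mappings}

A mapping is piecewise polyhedral if its graph is a finite union of polyhedral
convex sets. For such mappings the residual in Theorem~\ref{thm:step} can be
removed while a bound on the completion is kept. Fix a splitting
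$\HH=H_*\oplus H_{**}$ and let $M:=(P_*+T)^{-1}$. Since $T_*$ is monotone,
\begin{equation}\label{eq:M-fiber}
  M(z_*+w_*)=\set{z_*}\times T_{**}(z_*,w_*)
  \qquad\forall\,(z_*,w_*)\in\gph T_* .
\end{equation}

\begin{theorem}\label{thm:polyhedral}
Let $T$ be piecewise polyhedral. There is $\Lambda<\infty$ such that
\[
  \dist\bigl(z,M(b')\bigr)\le\Lambda\norm{b'-b}
  \qquad\forall\,b,b'\in H_*,\quad z\in M(b).
\]
In particular, $T_*$ is maximal monotone, and $T_{**}$ is Lipschitz continuous
on $\gph T_*$ in the Pompeiu--Hausdorff distance.
\end{theorem}

\begin{proof}
Write $\gph M$ as the union of finitely many polyhedral convex graphs
$\gph M_i$. Each $D_i:=\dom M_i$ is polyhedral. A mapping with polyhedral convex
graph is Lipschitz continuous on its domain in the Pompeiu--Hausdorff distance
\cite{WalkupWets}, \cite[Example~9.35]{RW}. Let $\Lambda$ be a constant that
serves for all the $M_i$.

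Fix $b,d\in H_*$ and $z\in M(b)$. We claim that
\begin{equation}\label{eq:poly-local}
  \dist\bigl(z,M(b+td)\bigr)\le\Lambda t\norm d
  \qquad\text{for all small }t>0 .
\end{equation}
The point $z$ is a zero of the maximal monotone mapping $T-(b-P_*z)$. For
$t\in(0,1]$, apply Theorem~\ref{thm:step} to that mapping with $c=1$, $B=P_*$,
$P=I$, $x=z+td$, $a=\bar z=z$ and $\sigma=\sqrt t$. We obtain
\[
  z^t\in M(b+td+e^t),\qquad
  \norm{z^t-z}\le t^{1/2}\norm d,\qquad
  \norm{e^t}\le t^{3/2}\norm d .
\]
Along some sequence $t\downarrow0$, the pairs $(b+td+e^t,z^t)$ lie in a single
$\gph M_i$. Hence $z\in M_i(b)$, and $d=\lim(d+e^t/t)$ is tangent to $D_i$ at
$b$. As $D_i$ is polyhedral, $b+td\in D_i$ for all small $t>0$. Lipschitz
continuity of $M_i$ now gives \eqref{eq:poly-local}.

Take $d=b'-b$. The set of $t\in[0,1]$ for which
$\dist(z,M(b+td))\le\Lambda t\norm d$ contains $0$, and it is closed because
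$\gph M$ is closed. Let $\bar t$ be its largest element. If $\bar t<1$, then
\eqref{eq:poly-local}, applied at a point of $M(b+\bar td)$ nearest to $z$,
produces a larger element. Thus $\bar t=1$, which is the asserted estimate.

Since $Z\ne\emptyset$, it follows that $M(b')\ne\emptyset$ for every $b'\in H_*$.
So $I+T_*$ is onto $H_*$, and $T_*$ is maximal by Minty's theorem. The assertion
on $T_{**}$ follows from \eqref{eq:M-fiber}.
\end{proof}

The maximality statement is \cite[Theorem~3.3]{LRSpoly}; the addition here is the
Lipschitz estimate. Related continuity results for monotone affine variational
inequalities are due to Robinson \cite{Robinson2007}.

\section{Semidefinite PPA: full convergence and rates}\label{sec:convergence}

We now iterate, under an assumption that concerns only the parameters of the
method.

\begin{assumption}\label{ass:parameters}
The operators $B_k$ are self-adjoint and positive semidefinite, and the numbers
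$\beta_k:=\norm{B_{k+1}-B_k}$ are summable, so that $B_\infty:=\lim_kB_k$ exists.
The orthogonal projection $P$ satisfies $B_k+P\succ0$ for $0\le k\le\infty$.
Moreover, $\inf_kc_k>0$, $\sigma\in[0,\frac12]$, $\eps_k\ge0$ and
$\sum_k\eps_k<\infty$.
\end{assumption}

There is then $\mu>0$ with $B_k+P\succeq\mu I$ for all $k$. We say that the
operators are \emph{aligned} if all $B_k$, $0\le k\le\infty$, have the same range
$H_*$. In that case there is $\nu>0$ with
\begin{equation}\label{eq:aligned}
  \nu P_*\preceq B_k\preceq\nu^{-1}P_*,
  \qquad B_{k+1}\preceq(1+\beta_k/\nu)B_k .
\end{equation}
The metrics admitted in \cite[Assumption~4.2]{LRS} are aligned and have summable
$\beta_k$. Assumption~\ref{ass:parameters} with $P=I$ also lets the kernels rotate
and the ranks change.

\subsection{Anchored runs and convergence of the whole sequence}

\begin{algorithm}[Semidefinite PPA with kernel residuals]\label{alg:main}
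Choose $z^0,a^0\in\HH$. Given $z^k$ and $a^k$, find $z^{k+1},h^k\in\HH$ and
$e^k\in\rge P$ such that, with $s_k:=\norm{z^{k+1}-z^k}_{B_k}$ and
$\rho_k:=\norm{z^{k+1}-a^k}_P$,
\begin{gather}
  e^k+B_kh^k\in c_kT(z^{k+1})+B_k(z^{k+1}-z^k),\label{eq:test1}\\
  \norm{h^k}_{B_k}\le\eps_k,\qquad\norm{e^k}\le\sigma s_k+\eps_k,\label{eq:test2}\\
  2\inner{e^k}{z^{k+1}-a^k}+\rho_k\norm{e^k}\le\sigma s_k^2+\eps_k .\label{eq:test3}
\end{gather}
Set $a^{k+1}:=a^k-e^k$.
\end{algorithm}

A point $z^{k+1}$ for which such $e^k$ and $h^k$ exist is called
\emph{acceptable}. The stopping rule of \cite[Theorem~4.3]{LRS} is the case
$e^k=0$. Condition \eqref{eq:test3} holds if $e^k$ makes an angle of at most
$\pi/3$ with $P(a^k-z^{k+1})$. It also holds, whatever the direction of $e^k$, if
$3\rho_k\norm{e^k}\le\sigma s_k^2+\eps_k$. Each step produces the vector
\[
  w^{k+1}:=c_k^{-1}\bigl(e^k+B_kh^k-B_k(z^{k+1}-z^k)\bigr)\in T(z^{k+1}).
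\]

The next definition isolates what a selection rule has to achieve. The rules in
Theorem~\ref{thm:main}(a) achieve it without knowledge of $Z$.

\begin{definition}\label{def:anchored}
A run of Algorithm~\ref{alg:main} is anchored if there is $L\ge0$ such that
\begin{equation}\label{eq:anchored}
  \limsup_{k\to\infty}
  \bigl(\rho_k-\norm{a^k-\bar z}_P-L\norm{z^k-\bar z}_{B_k}\bigr)\le0
  \qquad\forall\,\bar z\in Z.
\end{equation}
\end{definition}

We first record the descent estimate. For $\bar z\in Z$, put
\[
  V_k(\bar z):=\norm{z^k-\bar z}_{B_k}^2+\norm{a^k-\bar z}_P^2 .
\]

\begin{lemma}\label{lem:descent}
Let Assumption~\ref{ass:parameters} hold. Suppose that the run is anchored or that
the operators are aligned. Then $V_k(\bar z)$ converges for every $\bar z\in Z$, and
\[
  \sum_k\bigl(s_k^2+\rho_k\norm{e^k}\bigr)<\infty .
\]
Consequently $e^k\to0$ and $w^k\to0$.
\end{lemma}

\begin{proof}
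Fix $\bar z\in Z$, write $V_k=V_k(\bar z)$, and let
$W_k:=\norm{z^{k+1}-\bar z}_{B_k}^2+\norm{a^{k+1}-\bar z}_P^2$. The inequality
$\inner{w^{k+1}}{z^{k+1}-\bar z}\ge0$ and the anchor update give
\begin{align*}
  \norm{z^{k+1}-\bar z}_{B_k}^2+s_k^2
  &\le\norm{z^k-\bar z}_{B_k}^2+2\inner{e^k}{z^{k+1}-\bar z}
     +2\eps_k\bigl(s_k+V_k^{1/2}\bigr),\\
  \norm{a^{k+1}-\bar z}_P^2
  &=\norm{a^k-\bar z}_P^2-2\inner{e^k}{a^k-\bar z}+\norm{e^k}^2 .
\end{align*}
Add these relations and use \eqref{eq:test2}, \eqref{eq:test3} and
$\sigma\le\frac12$ to get
\[
  W_k+\tfrac14s_k^2+\rho_k\norm{e^k}
  \le V_k+3\eps_ks_k+2\eps_kV_k^{1/2}+\eps_k+\eps_k^2 .
\]
Since $3\eps_ks_k\le s_k^2/8+18\eps_k^2$ and $2V_k^{1/2}\le1+V_k$,
\begin{equation}\label{eq:descent}
  W_k+\tfrac18s_k^2+\rho_k\norm{e^k}\le(1+\eps_k)V_k+2\eps_k+19\eps_k^2 .
\end{equation}
In particular $W_k\le C(1+V_k)$.

It remains to estimate
$V_{k+1}-W_k=\inner{(B_{k+1}-B_k)(z^{k+1}-\bar z)}{z^{k+1}-\bar z}$. For aligned
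operators it is at most $\beta_kW_k/\nu$. For an anchored run,
$\norm{z^{k+1}-\bar z}_P\le\rho_k+V_k^{1/2}\le(2+L)V_k^{1/2}+C$, whence
\begin{equation}\label{eq:full-bound}
  \mu\norm{z^{k+1}-\bar z}^2\le W_k+\norm{z^{k+1}-\bar z}_P^2\le C(1+V_k).
\end{equation}
In both cases $V_{k+1}-W_k\le C\beta_k(1+V_k)$. Combining this with
\eqref{eq:descent}, we find summable $\gamma_k\ge0$ with
\[
  V_{k+1}+\tfrac18s_k^2+\rho_k\norm{e^k}\le(1+\gamma_k)V_k+\gamma_k .
\]
Such a recursion makes $V_k$ convergent and the other terms on the left summable
\cite[Lemma~5.31]{BauschkeCombettes}. The last assertion follows from
\eqref{eq:test2} and $\inf_kc_k>0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $T$ be maximal monotone with $\zer T\ne\emptyset$, and let
Assumption~\ref{ass:parameters} hold.
\begin{enumerate}[label=(\alph*)]
  \item If $\sigma>0$, every step of Algorithm~\ref{alg:main} can be carried out,
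  even with $\eps_k=0$ and $h^k=0$. The run is anchored if each step is supplied by
  Theorem~\ref{thm:step} or Remark~\ref{rem:bisection} with $(x,a)=(z^k,a^k)$. It
  is also anchored if $z^{k+1}$ minimizes $\norm{\cdot-a^k}_P$ over the acceptable
  points up to an error that tends to zero.
  \item For every anchored run, the whole sequence $\{z^k\}$ converges to a zero
  of $T$.
  \item Suppose that the operators are aligned and $T_*$ is maximal monotone. Then
  for every run, anchored or not, $z_*^k$ converges to some
  $\hat z_*\in\zer T_*$. If $T_{**}(\hat z_*,0)$ is bounded, then $\{z^k\}$ is
  bounded and its cluster points lie in
  $\set{\hat z_*}\times T_{**}(\hat z_*,0)\subset Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a residual $e^k=\delta P(a^k-z^{k+1})$ with $\delta\ge0$, the left side of
\eqref{eq:test3} equals $-\rho_k\norm{e^k}$. So the steps of
Theorem~\ref{thm:step}, and those of Remark~\ref{rem:bisection} with
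$\eps=\eps_k>0$, are acceptable. They satisfy \eqref{eq:anchored} with
$L=2/\sigma$. An approximately nearest acceptable point inherits this bound by
comparison with the step of Theorem~\ref{thm:step}. This proves \emph{(a)}.

Lemma~\ref{lem:descent} applies under the hypotheses of either \emph{(b)} or
\emph{(c)}. Under those of \emph{(b)}, the sequence $\{z^k\}$ is bounded by
\eqref{eq:full-bound}. Under both, every cluster point of $\{z^k\}$ lies in $Z$,
because $w^k\to0$. We claim that
\begin{equation}\label{eq:claim}
  Pa^k\ \text{converges, and}\quad
  \norm{z^k-\hat z}_{B_k}\to0\quad\text{for some }\hat z\in Z .
\end{equation}

Suppose first that $\rho_k\to0$ along a subsequence. Along it, both
$\norm{z^{k+1}}_P$ and $\norm{z^{k+1}}_{B_{k+1}}$ are bounded, so we may assume
that $z^{k+1}\to\hat z\in Z$. Since
\[
  \norm{a^{k+1}-\hat z}_P\le\norm{e^k}+\rho_k+\norm{z^{k+1}-\hat z},
\]
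we have $V_{k+1}(\hat z)\to0$ along the subsequence. As $V_k(\hat z)$ converges,
its limit is zero, and \eqref{eq:claim} follows.

Suppose next that $\liminf_k\rho_k>0$. Then $\sum_k\norm{e^k}<\infty$ by
Lemma~\ref{lem:descent}, so $a^k$ converges. Hence $\norm{z^k-\bar z}_{B_k}$
converges for each $\bar z\in Z$, and it suffices to find one zero for which a
subsequence tends to $0$. In case \emph{(b)}, any cluster point of $\{z^k\}$
serves. In case \emph{(c)}, let $\hat z_*$ be a cluster point of the bounded
sequence $\{z_*^k\}$, and let $(z',w')\in\gph T$ with $w'\in H_*$. Then
\[
  c_k\bigl|\inner{w^{k+1}}{z^{k+1}-z'}\bigr|
  \le\norm{e^k}\bigl(\rho_k+\norm{a^k-z'}_P\bigr)
   +(\eps_k+s_k)\norm{z^{k+1}-z'}_{B_k}\longrightarrow0 .
\]
Passing to the limit in $\inner{w^{k+1}-w'}{z^{k+1}-z'}\ge0$ along a subsequence
gives $\inner{-w'}{\hat z_*-z'_*}\ge0$. The pairs $(z'_*,w')$ exhaust $\gph T_*$,
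so $0\in T_*(\hat z_*)$ by maximality. Any $\hat z\in Z$ with active component
$\hat z_*$ then serves. This proves \eqref{eq:claim}.

To finish \emph{(b)}, let $\bar a:=\lim_kPa^k$ and
$F:=\set{z\in Z\mid B_\infty z=B_\infty\hat z}$. By \eqref{eq:claim}, all cluster
points of $\{z^k\}$ belong to the convex set $F$. For $\bar z\in F$,
\[
  \norm{z^k-\bar z}_{B_k}
  \le\norm{z^k-\hat z}_{B_k}+\norm{\hat z-\bar z}_{B_k}\longrightarrow0,
\]
so \eqref{eq:anchored} yields
$\limsup_k\norm{z^{k+1}-\bar a}_P\le\norm{\bar z-\bar a}_P$. Every cluster point
therefore minimizes $\norm{\cdot-\bar a}_P^2$ over $F$. This function is strictly
convex on $F$, since $B_\infty+P\succ0$. The bounded sequence $\{z^k\}$ thus has
exactly one cluster point, and it converges.

To finish \emph{(c)}, note that $z_*^k\to\hat z_*$ by \eqref{eq:claim} and
\eqref{eq:aligned}. If $\{z^k\}$ is unbounded, then along a subsequence
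$\norm{z^k}\to\infty$ and $z^k/\norm{z^k}$ converges to a unit vector
$q\in H_{**}$. For $(z',w')\in\gph T$, dividing $\inner{w^k-w'}{z^k-z'}\ge0$ by
$\norm{z^k}$ gives $\inner{w'}q\le0$ in the limit. Hence
$\inner{w'}{z'-\hat z-tq}\ge0$ for all $t\ge0$. Maximality of $T$ implies
$\hat z+tq\in Z$, so $T_{**}(\hat z_*,0)$ is unbounded. Finally, every cluster
point is a zero with active component $\hat z_*$.
\end{proof}

\begin{remark}\label{rem:comparison}
If one completion fiber is bounded, then all are \cite[Lemma~3.5]{LRS}. Part (c)
with $e^k=0$ therefore gives all the conclusions of \cite[Theorem~4.3]{LRS}. Next,
suppose that the mappings $(B_k+c_kT)^{-1}$ are single-valued and uniformly
Lipschitz continuous. Exact steps then satisfy
$\norm{z^{k+1}-\bar z}\le L\norm{z^k-\bar z}_{B_k}$ for some $L$ and all
$\bar z\in Z$, so they form an anchored run. Part (b) thus also contains the
finite-dimensional case of \cite[Corollary~2.7]{LMN}.
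\end{remark}

\subsection{Linear convergence of the whole sequence}

In this subsection the operators are aligned and $P=I$. To obtain a rate, we try
steps confined to a small ball whenever the residual has become small. The steps
of Theorem~\ref{thm:step} remain as a fallback.

\begin{algorithm}[Safeguarded local steps]\label{alg:local}
Let $\sigma>0$, and put $t_j:=1/j!$ and $R_j:=jt_j$ for $j\ge1$. Set $k_0:=0$, and
let $k_j$ be the first $k>k_{j-1}$ with $\norm{w^k}\le t_j$. Phase $j$ consists of
the steps $k$ with $k_j\le k<k_{j+1}$. In all steps $h^k=0$ and
$a^{k+1}=a^k-e^k$.

A regular step is one supplied by Theorem~\ref{thm:step} or
Remark~\ref{rem:bisection} with $(x,a)=(z^k,a^k)$. A local step in phase $j\ge1$
solves
\begin{equation}\label{eq:local}
  e^k\in c_kT(z^{k+1})+B_k(z^{k+1}-z^k),\qquad -e^k\in N_{U_j}(z^{k+1}),
\end{equation}
where $U_j$ is the closed ball of radius $R_j$ about $z^{k_j}$. Phase $0$ uses
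regular steps. In phase $j\ge1$, take local steps as long as
\begin{equation}\label{eq:safeguard}
  \norm{e^k}\le\sigma s_k,\qquad\sum_{i=k_j}^k(1+\rho_i)\norm{e^i}\le R_j .
\end{equation}
Discard the first local step that violates \eqref{eq:safeguard}, and complete the
phase with regular steps.
\end{algorithm}

Local steps exist. Indeed, the center of $U_j$ lies in $\dom T$, so
$c_kT+B_k+N_{U_j}$ is maximal monotone, and a maximal monotone mapping with
bounded domain is surjective \cite[Chapter~12]{RW}. A local step that ends in the
interior of $U_j$ solves \eqref{eq:ppa} exactly.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{ass:parameters} hold with aligned operators, $P=I$ and
$\sigma>0$. The iterates of Algorithm~\ref{alg:local} converge to some
$z^\infty\in Z$. If $T$ is metrically subregular at $z^\infty$ with modulus $\kappa$
in the metric $G:=B_\infty+P_{**}$, and $c_\infty:=\liminf_kc_k$, then
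\[
  \limsup_{k\to\infty}\norm{z^k-z^\infty}^{1/k}
  \le r:=\frac{\kappa}{\sqrt{\kappa^2+c_\infty^2}},
\]
where $r=0$ if $c_\infty=+\infty$.
\end{theorem}

\begin{proof}
\emph{Convergence.} Increase $\eps_k$ by $3\rho_k\norm{e^k}$ at each accepted local
step. The tolerances remain summable, by \eqref{eq:safeguard} and
$\sum_jR_j<\infty$, and the iterates now form a run of Algorithm~\ref{alg:main}. By
Lemma~\ref{lem:descent}, $\{a^k\}$ is bounded and $s_k$, $e^k$, $w^k$ tend to zero.
In particular, every phase is finite.

If there are finitely many regular steps, then $\norm{z^k-z^{k_j}}\le R_j$ for
$k_j\le k\le k_{j+1}$ and all large $j$. So $\{z^k\}$ is a Cauchy sequence, and its
limit is a zero.

Otherwise, for a local step $k$, let $m<k$ be the last regular step before it. Then
$m+1=k_i$ for some $i$, and $m,i\to\infty$ as $k\to\infty$. The steps
$m+1,\dots,k$ are local. Hence $z^k$ and $z^{k+1}$ lie within $\sum_{j\ge i}R_j$ of
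$z^{m+1}$, and $\norm{a^k-a^m}\le\norm{e^m}+\sum_{j\ge i}R_j$. Using $s_m\to0$ and
\eqref{eq:aligned}, we obtain for each $\bar z\in Z$
\begin{align*}
  \rho_k\le\rho_m+o(1)
  &\le\norm{a^m-\bar z}+2\sigma^{-1}\norm{z^m-\bar z}_{B_m}+o(1)\\
  &\le\norm{a^k-\bar z}+2(\sigma\nu)^{-1}\norm{z^k-\bar z}_{B_k}+o(1).
\end{align*}
The run is thus anchored, and Theorem~\ref{thm:main}(b) applies.

\emph{Contraction within a phase.} Assume subregularity and fix $q\in(r,1)$. Below,
$j$ is large, $C$ is independent of $j$ and $k$, and $o(1)$ refers to $j\to\infty$,
uniformly in $k$. By subregularity there is $p^j\in Z$ with
$\norm{p^j-z^{k_j}}\le Ct_j\le R_j/2$. Put $Z_j:=Z\cap U_j$ and
$d_k:=\dist_{B_k}(z^k,Z_j)$.

Consider any local step $k$ attempted in phase $j$, and let $z^{k+1}$, $e^k$, $s_k$,
$\rho_k$, $w^{k+1}$ denote its trial values. For $p\in Z_j$ we have
$\inner{e^k}{z^{k+1}-p}\le0$, so monotonicity gives
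\begin{equation}\label{eq:local-fejer}
  \norm{z^{k+1}-p}_{B_k}^2+s_k^2\le\norm{z^k-p}_{B_k}^2 .
\end{equation}
All earlier steps of the phase were local. By \eqref{eq:local-fejer} and
\eqref{eq:aligned}, both $\norm{z^{k+1}-p^j}_{B_k}$ and $s_k$ are therefore at most
$Ct_j$. The ball of radius $R_j/2$ about $p^j$ lies in $U_j$, so \eqref{eq:local}
and monotonicity give
\[
  \tfrac12R_j\norm{e^k}\le\inner{e^k}{p^j-z^{k+1}}
  \le s_k\norm{z^{k+1}-p^j}_{B_k}.
\]
Since also $B_k\preceq(1+o(1))G$, we conclude that
\begin{equation}\label{eq:small-e}
  \norm{e^k}\le Cs_k/j,\qquad\norm{w^{k+1}}_{G^{-1}}\le(1+o(1))s_k/c_k .
\end{equation}

The pair $(z^{k+1},w^{k+1})$ is within $o(1)$ of $(z^\infty,0)$. Hence some
$\hat p\in Z$ satisfies $\norm{\hat p-z^{k+1}}_G\le(\kappa/c_\infty+o(1))s_k$. This
zero may lie outside $U_j$, so we move it toward $p^j$. Let
\[
  \xi:=\norm{\hat p-z^{k+1}},\qquad
  \lambda:=2\xi/R_j\le Cs_k/R_j\le1,\qquad
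  p:=(1-\lambda)\hat p+\lambda p^j .
\]
Then $\norm{p-z^{k_j}}\le(1-\lambda)(R_j+\xi)+\lambda R_j/2\le R_j$, so $p\in Z_j$.
It follows that
\[
  d':=\dist_{B_k}(z^{k+1},Z_j)
  \le\norm{z^{k+1}-\hat p}_{B_k}+C\lambda t_j
  \le(\kappa/c_\infty+o(1))s_k .
\]
By \eqref{eq:local-fejer}, $(d')^2+s_k^2\le d_k^2$. The two estimates give
$d'\le(r+o(1))d_k$, and so $d_{k+1}\le qd_k$ by \eqref{eq:aligned}. Therefore
\begin{equation}\label{eq:geometric}
  s_k\le d_k\le Ct_jq^{k-k_j}.
\end{equation}
The numbers $\rho_k$ are bounded. By \eqref{eq:small-e} and \eqref{eq:geometric},
the sum in \eqref{eq:safeguard} is at most $Ct_j/j$, and both tests there are
passed. So for large $j$ no local step is discarded.

\emph{The rate.} In phase $j$ we now have $\norm{w^{k+1}}\le Ct_jq^{k-k_j}$, and the
phase ends once this norm is at most $t_j/(j+1)$. Hence
$k_{j+1}-k_j\le C+\log(j+1)/\log(1/q)$, and summation yields
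\[
  k_{j+1}\le(1+o(1))\,\frac{\log\bigl((j-1)!\bigr)}{\log(1/q)} .
\]
For $k_j\le k\le k_{j+1}$ we have
$\norm{z^k-z^\infty}\le R_j+\sum_{i\ge j}R_i\le C/(j-1)!$. Thus
$\limsup_k\norm{z^k-z^\infty}^{1/k}\le q$. Let $q\downarrow r$.
\end{proof}

The theorem covers problems that are not implementable. For
$f(x,y)=x^2/y+\iota_{[1,\infty)}(y)$ and $B=\diag(1,0)$, the mapping $\partial f$ is
metrically subregular at each of its zeros, yet no exact step exists from any point
with $x\ne0$. Both facts can be read from \eqref{eq:subgradients} below with
$\omega\equiv1$.

For piecewise polyhedral mappings, the algorithm of \cite{LRS} needs only a rule for
choosing among its completions.

\begin{corollary}\label{cor:polyhedral}
Let $T$ be piecewise polyhedral. Let Assumption~\ref{ass:parameters} hold with
aligned operators, $\eps_k\in(0,1)$ and $c_k\to c_\infty\in(0,+\infty]$. Consider a
run with $e^k=0$ and $\norm{h^k}_{B_k}\le\eps_k\min\set{1,s_k}$ in which
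$z_{**}^{k+1}$ is the point of $T_{**}(z_*^{k+1},w^{k+1})$ nearest to $z_{**}^k$.
Then $\{z^k\}$ converges R-linearly to a zero of $T$.
\end{corollary}

\begin{proof}
The mapping $T_*$ is maximal by Theorem~\ref{thm:polyhedral}. It is piecewise
polyhedral, and hence metrically subregular at its zeros \cite{Robinson1981}. Under
these two properties and the present stopping rule, \cite[Corollary~4.5]{LRS} states
that $d_k:=\dist_{B_\infty}(z_*^k,\zer T_*)$ tends to zero Q-linearly.

For $\bar z\in Z$, the inequality $\inner{w^{k+1}}{z^{k+1}-\bar z}\ge0$ gives
$(1-\eps_k)s_k\le(1+\eps_k)\norm{z^k-\bar z}_{B_k}$. Thus
$s_k+\norm{w^{k+1}}\le Cd_k$. For $k\ge1$ put $b^k:=z_*^k+w^k\in H_*$. By
\eqref{eq:M-fiber}, $z^k\in M(b^k)$, and $z^{k+1}$ is the point of $M(b^{k+1})$
nearest to $z^k$. Theorem~\ref{thm:polyhedral} gives
\[
  \norm{z^{k+1}-z^k}\le\Lambda\norm{b^{k+1}-b^k}\le C(d_k+d_{k-1}).
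\]
So $\{z^k\}$ converges R-linearly, and its limit is a zero because $w^k\to0$.
\end{proof}

\section{Sharpness of the tolerance}\label{sec:sharp}

In this section $c_k\equiv1$, $B_k\equiv B$, and the counterexamples are
subdifferentials of closed proper convex functions.

\subsection{Two failures of exact steps}

The first example shows that anchoring cannot be omitted from
Theorem~\ref{thm:main}(b), nor maximality of $T_*$ from part (c). A wrong active
limit was exhibited earlier, in the semimonotone setting, in
\cite[Example~4.7]{Alcantara}.

\begin{example}\label{ex:wrong}
On $\RR^3$, let $B=\diag(1,1,0)$ and $T=\partial f$, where
\[
  f(x_1,x_2,y):=\tfrac12x_1^2+\iota_K(x_1,x_2,y),\qquad
  K:=\set{x_1\ge0,\ y\ge0,\ x_2^2\le x_1y}.
\]
From $(1,1,1)$ all exact steps exist, but the active components converge to $(0,1)$,
whereas $\zer T_*=\set{(0,0)}$.
\end{example}

\begin{proof}[{\bf Detail}]
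The minimizers of $f$ are the points $(0,0,y)$ with $y\ge0$. If $x^k=(2^{-k},1)$, the
function $\frac12x_1^2+\frac12\norm{x-x^k}^2$ has the unique minimizer
$(2^{-k-1},1)$ on $\RR^2$. It is completed to a point of $K$ by any $y\ge2^{k+1}$.
\end{proof}

The second example shows that, for exact steps, no rule for choosing completions can
replace the singleton hypothesis of \cite[Theorem~4.3]{LRS}.

\begin{example}\label{ex:oscillation}
On $\RR^2$, let $B=\diag(1,0)$, $\xi_j:=2^{-j}$, $\eta_j:=(1+(-1)^j)/2$, and
$T=\partial f$, where
\[
  f(x,y):=\iota_{[0,1]}(y)+\sup_{j\ge1}f_j(x,y),\qquad
  f_j(x,y):=\xi_jx-\tfrac12\xi_j^2+\tfrac18\xi_j^2|y-\eta_j| .
\]
Then $Z\ne\emptyset$, all completion fibers are bounded, and $T_*$ is maximal
monotone. The only exact run from $(1,1)$ is the divergent sequence
$z^k=(\xi_k,\eta_k)$.
\end{example}

\begin{proof}[{\bf Detail}]
Letting $j\to\infty$ shows that $f\ge0$, and $f$ vanishes on $\set0\times[0,1]$. The
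fibers lie in $[0,1]$, so $T_*$ is maximal by \cite[Theorem~3.6]{LRS}. For $j\ne k$ we
have $|\xi_k-\xi_j|\ge\xi_j/2$, and therefore
\[
  f_j(\xi_k,\eta_k)\le\tfrac12\xi_k^2-\tfrac12(\xi_k-\xi_j)^2+\tfrac18\xi_j^2
  \le\tfrac12\xi_k^2=f_k(\xi_k,\eta_k).
\]
Thus $f\ge f_k$, with equality at $(\xi_k,\eta_k)$. That point is the unique minimizer
of $f_k+\frac12(x-\xi_{k-1})^2$, and hence also of $f+\frac12(x-\xi_{k-1})^2$.
\end{proof}

\subsection{Vanishing relative tolerances}

We now allow residuals in any direction and any selection of steps. The only
requirement is
\begin{equation}\label{eq:any-rule}
  \dist\bigl(0,T(z^{k+1})+B(z^{k+1}-z^k)\bigr)
  \le\sigma_k\norm{z^{k+1}-z^k}_B+\eps_k .
\end{equation}

\begin{theorem}\label{thm:sharp}
Let $\sigma_k\in[0,\frac12]$, let $\eps_k\ge0$ be summable, and let $B=\diag(1,0)$ on
$\RR^2$.
\begin{enumerate}[label=(\alph*)]
  \item If $\sigma_k\to0$, there are $T=\partial f$ with $Z\ne\emptyset$ and a point
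  $z^0$ such that every finite or infinite sequence from $z^0$ satisfying
  \eqref{eq:any-rule} has $\dist_B(z^k,Z)\ge1$ for all $k$.
  \item If $\inf_k\sigma_k=0$ and $\eps_k\equiv0$, there are $T=\partial f$ with
  $Z\ne\emptyset$ and a point $z^0$ from which no bounded infinite sequence satisfies
  \eqref{eq:any-rule}.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\omega:[0,\infty)\to[0,\infty)$ be continuous, nondecreasing, and positive on
$(0,\infty)$. Given positive numbers $\theta_j\to0$ and $\gamma_j$, we can arrange
that $\omega(\theta_j)\le\gamma_j$ for all $j$ by taking
\begin{equation}\label{eq:omega}
  \omega(\theta):=\inf_j\bigl(\gamma_j+\max\set{\theta-\theta_j,0}\bigr).
\end{equation}
This function is positive at $\theta>0$ because only finitely many $\theta_j$ exceed
$\theta/2$. Define
\[
  f(x,y):=\int_0^{x^2/y}\omega(\theta)\,d\theta\quad\text{if }y\ge1,
  \qquad f(x,y):=+\infty\quad\text{otherwise}.
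\]
Then $f$ is closed, proper and convex, and $Z=\set0\times[1,\infty)$. With $t:=|x|/y$,
every $(u,v)\in\partial f(x,y)$ satisfies
\begin{equation}\label{eq:subgradients}
  ux\ge0,\qquad|u|=2t\,\omega(t|x|),\qquad v\le-\tfrac12t|u| .
\end{equation}

Consider a step satisfying \eqref{eq:any-rule}. Put $\zeta:=x^{k+1}-x^k$ and
$t:=|x^{k+1}|/y^{k+1}$. For some $(u,v)\in\partial f(z^{k+1})$, both $|u+\zeta|$ and
$|v|$ are at most $\sigma_k|\zeta|+\eps_k$. Since $\sigma_k\le\frac12$, this and
\eqref{eq:subgradients} imply
\begin{equation}\label{eq:two-bounds}
  |\zeta|\le2|u|+2\eps_k,\qquad t|u|\le4\sigma_k|u|+4\eps_k .
\end{equation}

For \emph{(a)}, set $\tau_k:=8\sigma_k+2^{-k}+(\sum_{i\ge k}\eps_i)^{1/2}$. Then
$\tau_k\to0$ and $\sum_k\eps_k/\tau_k\le2(\sum_k\eps_k)^{1/2}$. Put
\[
  E:=\sum_k(2\eps_k+16\eps_k/\tau_k),\qquad z^0:=(E+2,1),\qquad N:=2E+2,
\]
and use \eqref{eq:omega} to ensure that $4\tau_k\omega(N\tau_k)\le2^{-k-1}$ for all
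$k\ge0$.

If $|x^{k+1}|>|x^k|$, then $u\zeta\ge0$, so $|\zeta|\le|u+\zeta|$ and hence
$|\zeta|\le2\eps_k$. Consequently $|x^k|\le N$ for all $k$. If $t>\tau_k$, the second
inequality in \eqref{eq:two-bounds} gives $|u|\le8\eps_k/\tau_k$. If $t\le\tau_k$, then
$|u|\le2\tau_k\omega(N\tau_k)$ by \eqref{eq:subgradients}. In either case
\[
  |x^{k+1}-x^k|\le2\eps_k+16\eps_k/\tau_k+2^{-k-1}.
\]
These bounds sum to $E+1$, so $x^k\ge1$ for all $k$.

For \emph{(b)}, take $z^0:=(1,1)$. Since $t\le|x^{k+1}|$, the first inequality in
\eqref{eq:two-bounds} yields
\begin{equation}\label{eq:slow}
  |x^k|\le|x^{k+1}|\bigl(1+4\omega(|x^{k+1}|^2)\bigr).
\end{equation}
By induction $x^{k+1}\ne0$, so $u\ne0$. The second inequality then gives
\begin{equation}\label{eq:y-large}
  0<|x^{k+1}|\le4\sigma_ky^{k+1}.
\end{equation}
If some $\sigma_k$ is zero, there is no infinite sequence, whatever $\omega$ is.

Otherwise choose increasing indices $k_j$ with $\theta_j:=\sigma_{k_j}\to0$, and arrange
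that $\omega(\theta_j)\le1/(k_j+1)$. We claim that
$|x^{k_j+1}|\ge\exp(-4)\,\theta_j^{1/2}$. This is clear if $|x^{k_j+1}|^2\ge\theta_j$.
If not, let $m\le k_j$ be the last index with $|x^m|^2\ge\theta_j$; it exists since
$x^0=1$. For $m\le k\le k_j$ the factor in \eqref{eq:slow} is at most $1+4/(k_j+1)$, and
there are at most $k_j+1$ such factors. The claim follows. By \eqref{eq:y-large},
$y^{k_j+1}\ge\frac14\exp(-4)\,\theta_j^{-1/2}\to\infty$.
\end{proof}

Together with Theorem~\ref{thm:main}, this characterizes the relative tolerances under
which a zero of $T$ is the only hypothesis needed.

\begin{corollary}\label{cor:iff}
For a sequence $\sigma_k\in[0,\frac12]$, the following are equivalent:
\begin{enumerate}[label=(\alph*)]
  \item For every finite-dimensional $\HH$, every maximal monotone $T$ with a zero,
  every $B\succeq0$ and every $z^0$, some sequence of $\sigma_k$-steps from $z^0$
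  converges to a zero of $T$.
  \item $\inf_k\sigma_k>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
If \emph{(b)} holds, apply Theorem~\ref{thm:main}(a),(b) with $\sigma=\inf_k\sigma_k$,
$\eps_k=0$ and $P=I$. If it fails, apply Theorem~\ref{thm:sharp}(b).
\end{proof}

\section{Augmented Lagrangian steps and progressive decoupling}
\label{sec:applications}

In both applications $P$ is the projection onto the kernel of $B$, so the updates of the
active variables keep their usual form.

\subsection{Primal convergence of augmented Lagrangian steps}

Let $\varphi$ be closed, proper and convex on a product $X\times Y$ of
finite-dimensional Hilbert spaces, and let
\[
  \ell_c(x,y):=\inf_u\Bigl\{\varphi(x,u)-\inner yu+\frac c2\norm u^2\Bigr\},
  \qquad
  T_\ell(x,y):=\set{(v,u)\mid(v,y)\in\partial\varphi(x,u)}.
\]
The mapping $T_\ell$ is maximal monotone, and its zeros are the saddle points of the
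Lagrangian $\ell_0$. Even when a saddle point exists, $\ell_c(\cdot,y)$ may have no
minimizer \cite[Remark~4.9]{LRS}. Take $B(x,y)=(0,y)$ and $P(x,y)=(x,0)$, and regard the
anchor as a point of $X$.

\begin{corollary}\label{cor:alm}
Suppose that $\ell_0$ has a saddle point, $\inf_kc_k>0$ and $\sigma\in(0,\frac12]$. From
any $y^0$ and $a^0$, the steps of Theorem~\ref{thm:step} for $T_\ell$ take the form
\begin{gather*}
  (x^{k+1},u^{k+1})\in\argmin_{x,u}
  \Bigl\{\varphi(x,u)-\inner{y^k}u+\frac{c_k}2\norm u^2
  +\frac{\delta_k}{2c_k}\norm{x-a^k}^2\Bigr\},\\
  y^{k+1}=y^k-c_ku^{k+1},\qquad a^{k+1}=a^k+\delta_k(x^{k+1}-a^k),
\end{gather*}
with $\delta_k\in[0,1]$. They satisfy
\[
  \dist\bigl(0,\partial_x\ell_{c_k}(x^{k+1},y^k)\bigr)
  \le\frac\sigma{c_k}\norm{y^{k+1}-y^k},
\]
and $(x^k,y^k)$ converges to a saddle point.
\end{corollary}

\begin{proof}
Put $v:=\delta_k(a^k-x^{k+1})/c_k$ and $u^{k+1}:=(y^k-y^{k+1})/c_k$, so that
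$e^k=(c_kv,0)$. The inclusion in Definition~\ref{def:step} says that
$(v,y^k-c_ku^{k+1})\in\partial\varphi(x^{k+1},u^{k+1})$, which is the optimality
condition of the displayed problem. Equivalently, $(v,0)$ is a subgradient of
$\varphi(x,u)-\inner{y^k}u+\frac{c_k}2\norm u^2$ at $(x^{k+1},u^{k+1})$. Taking the
infimum over $u$ in the subgradient inequality gives
$v\in\partial_x\ell_{c_k}(x^{k+1},y^k)$. The estimate follows from
$\norm{e^k}\le\sigma s_k$, and convergence from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Progressive decoupling with arbitrary brackets}

Let $\mathcal M$ be maximal monotone on $\HH$ and let $S$ be a subspace. The linkage
problem asks for $(z,w)\in\gph\mathcal M$ with $z\in S$ and $w\in S^\perp$. Spingarn's
partial inverse \cite{Spingarn} is the maximal monotone mapping $\mathcal A$ with
\begin{equation}\label{eq:partial-inverse}
  \gph\mathcal A
  =\set{(P_Sz+P_{S^\perp}w,\ P_Sw+P_{S^\perp}z)\mid(z,w)\in\gph\mathcal M}.
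\end{equation}
Its zeros are the sums $z+w$ over the solutions of the linkage problem. As in
\cite[Section~5]{LRS}, choose subspaces $S_0\subset S\subset S_1$ and self-adjoint
positive definite operators $A_0$ on $S_0$ and $A_1$ on $S_1^\perp$. Put
\[
  B:=A_0P_{S_0}+A_1P_{S_1^\perp},\qquad
  K_0:=S\cap S_0^\perp,\qquad K_1:=S^\perp\cap S_1,\qquad P:=P_{K_0}+P_{K_1}.
\]
A $\sigma$-step for $\mathcal A$ from $x^k$ with residual in $\rge P$ amounts to a pair
$(\hat z^{k+1},\hat w^{k+1})\in\gph\mathcal M$ such that, with
$x^{k+1}:=P_S\hat z^{k+1}+P_{S^\perp}\hat w^{k+1}$,
\begin{equation}\label{eq:decoupling}
\begin{gathered}
  c_k\bigl(P_{S_0}\hat w^{k+1}+P_{S_1^\perp}\hat z^{k+1}\bigr)+B(x^{k+1}-x^k)=0,\\
  c_k\norm{P_{K_0}\hat w^{k+1}+P_{K_1}\hat z^{k+1}}\le\sigma\norm{x^{k+1}-x^k}_B .
\end{gathered}
\end{equation}
For $\sigma=0$ this is the bracketed step of \cite[Proposition~5.2]{LRS}.

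\begin{corollary}\label{cor:decoupling}
Suppose that the linkage problem has a solution and that
$c_k\to c_\infty\in(0,+\infty]$. For every pair of brackets the following hold.
\begin{enumerate}[label=(\alph*)]
  \item If $\sigma\in(0,\frac12]$, then \eqref{eq:decoupling} is solvable from every
  point. With the steps of Theorem~\ref{thm:step} and the anchor update of
  Algorithm~\ref{alg:main}, $(\hat z^k,\hat w^k)$ converges to a solution.
  \item If $\mathcal M$ is piecewise polyhedral, $\sigma=0$, and $x^{k+1}$ is the exact
  step nearest to $x^k$, then $(\hat z^k,\hat w^k)$ converges R-linearly to a solution.
\end{enumerate}
\end{corollary}

\begin{proof}
The map from $\gph\mathcal M$ to $\gph\mathcal A$ in \eqref{eq:partial-inverse} is a
linear isometry, so it preserves piecewise polyhedrality and rates of convergence. Apply
Theorem~\ref{thm:main} to $\mathcal A$ for \emph{(a)}, and
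Corollary~\ref{cor:polyhedral} for \emph{(b)}. The associated values of $\mathcal A$ have
norm at most $C\norm{x^{k+1}-x^k}$. They therefore tend to zero, R-linearly in case
\emph{(b)}.
\end{proof}

Part (b) applies to the block-separable piecewise linear--quadratic programs of
\cite[Corollary~5.4]{LRS}, where implementability is established but the completions are
left uncontrolled.

\section{Conclusion}\label{sec:conclusion}

A fixed relative tolerance in the kernel directions, however small, gives the
semidefinite PPA the scope of the positive definite one: steps exist for every maximal
monotone mapping with a zero, and anchored steps converge to a zero. No relative tolerance
that approaches zero has this property. For piecewise polyhedral mappings, exact steps
suffice. Our results concern the outer iteration in finite dimensions. They do not bound
the work needed to compute a step, and the convergence proof uses compactness in a way
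that does not carry over directly to infinite-dimensional spaces.

\end{document}
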